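\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic,hyperref}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\bm{W}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\M}{\bm{M}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\I}{\bm{I}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newtheorem{theo}{\textbf{Theorem}}
\newtheorem{lem}[theo]{\textbf{Lemma}}
\newtheorem{cor}[theo]{\textbf{Corollary}}
\newtheorem{def1}{\textbf{Definition}}
\newtheorem{rem}{\textbf{Remark}}[section]

\begin{document}
\title{Narrow Linear RNNs Learn Linear Dynamic Systems\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

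\begin{abstract}
We ask how many samples and hidden units SGD needs to make a linear recurrent network compete with the best stable linear dynamic system. Let $\rho$ be the decay rate of the system, $H=1/(1-\rho)$ its memory, and $\epsilon$ the excess risk. For convex losses with linearly growing gradients, the bounds of Wang et al.\ amount to $\widetilde{\cO}(H^{20}\epsilon^{-4})$ samples and width $\widetilde{\cO}(H^{72}\epsilon^{-14})$. We show that the same Gaussian initialization and the same updates, stopped if the weights leave a fixed ball, need $\widetilde{\cO}(H^{3}\epsilon^{-2})$ samples and width $H^3\,\mathrm{polylog}(H/\epsilon)$. No noise model, smoothness or independence across time is assumed. We prove that this sample size is minimax optimal up to logarithms. We also show that width $\Omega(H\log(1/\epsilon))$ is necessary, and that SGD attains it from a structured initialization.
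\end{abstract}

\section{Introduction}
A linear recurrent neural network (RNN) is the simplest model in which one can study gradient descent through a recurrence. Training it is also a basic problem of system identification. Consider an unknown system
\begin{equation}\label{st}
p_t=\bm{C}p_{t-1}+\bm{D}x_t,\qquad \widetilde y_t=\bm{G}p_t,\qquad p_0=0,
\end{equation}
of arbitrary order, with $x_t\in\R^d$ and $\widetilde y_t\in\R^{d_y}$, and a student network of width $m$,
\begin{equation}\label{rnn}
h_t=\W h_{t-1}+\A x_t,\qquad f_t=\B h_t,\qquad h_0=0\in\R^m .
\end{equation}
The loss is not convex in the weights. Wang, Wang, Yi, Shen, Hu and Cao \cite{wang} showed that SGD from a Gaussian initialization nevertheless competes with every stable system (\ref{st}), for a large class of convex losses. Their width and sample size do not depend on the sequence length, but they are polynomials of high degree. The proof replaces the network by its linearization. This costs an error of order $m^{-1/2}$, so it cannot give a width below a power of $1/\epsilon$. Two questions are left open:
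\begin{itemize}
\item \emph{Does SGD on a linear RNN need more samples than the best possible learner?}
\item \emph{Must the width grow polynomially with the accuracy?}
\end{itemize}

We answer both in the negative, the first up to logarithmic factors. {\bf SGD attains the minimax sample complexity, jointly in the memory and the accuracy, with a width polylogarithmic in $1/\epsilon$.}

\section{Problem Formulation}
Let $\mathcal D$ be any distribution of sequences $(x_t,y_t)_{t=1}^T$ with $\|x_t\|\le1$. A \emph{filter} is a sequence $\M=(\M_j)_{j\ge0}$ of $d_y\times d$ matrices. Its risk under a loss $L$ is
\[
\cL(\M)=\E_{\mathcal D}\,\frac1T\sum_{t=1}^TL\Big(y_t,\sum_{j<t}\M_jx_{t-j}\Big).
\]
The system (\ref{st}) has the filter $\bm G\bm C^j\bm D$, and the student has the filter $\B\W^j\A$. Fix $c_\rho\ge1$ and $\rho\in[3/4,1)$, and put
\[
H=\frac1{1-\rho},\qquad OPT_\rho=\min\{\cL(\M):\ \|\M_j\|\le c_\rho\rho^j\text{ for all }j\}.
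\]
Faster decay is covered by raising $\rho$ to $3/4$. The number $OPT_\rho$ equals the benchmark of \cite{wang}, namely the infimum of the risk over systems with $\|\bm G\|\le1$ and $\|\bm C^j\bm D\|\le c_\rho\rho^j$.\footnote{One inequality is immediate. For the other, let $\bm D$ stack the blocks $\sqrt{1-\nu^2}\,\nu^j\M_j$ for $j<T$, let $\bm C$ be $\nu^{-1}$ times the upward block shift, let $\bm G$ read the first block, and send $\nu\to0$.} One sample is one sequence from $\mathcal D$. The aim is to reach risk $OPT_\rho+\epsilon$ with probability $1-\delta$.

\section{Our Result}
In this section $d$, $d_y$, $c_\rho$ and the constants of the loss are fixed.

\begin{theo}(Informal)
Let $L$ be convex with gradients of at most linear growth. For every width $m\ge H^3\,\mathrm{polylog}(H/(\epsilon\delta))$, SGD from a Gaussian initialization, with an early stopping rule, reaches average risk $OPT_\rho+\epsilon$ with probability $1-\delta$. It uses $\widetilde{\cO}(H^3/\epsilon^2)$ samples and steps, or $\widetilde{\cO}(H^2/\epsilon^2)$ if $L$ is Lipschitz. In the worst case, no learner improves either sample bound by more than logarithmic factors.
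\end{theo}

\begin{rem}
The stopping rule looks only at the distance from the initialization. With high probability it fires only if the network has already beaten $OPT_\rho$, so it is inactive in well-specified problems. At width $\widetilde{\cO}(H^6/\epsilon^2)$ it can be dropped for every distribution.
\end{rem}

\subsection{Comparison with Previous Results}
The table shows the orders for the loss class of \cite{wang}, with logarithms omitted from the upper bounds. The first row results from substituting the parameters of \cite[Theorem 4]{wang} into one another.
\begin{center}
\begin{tabular}{lll}
\hline
 & samples & width\\ \hline
\cite{wang}, Gaussian initialization & $H^{20}\epsilon^{-4}$ & $H^{72}\epsilon^{-14}+\delta^{-1}$\\
Theorem \ref{mt}(a), Gaussian initialization & $H^3\epsilon^{-2}$ & $H^3$\\
Theorem \ref{mt}(c), Gaussian, no stopping rule & $H^3\epsilon^{-2}$ & $H^6\epsilon^{-2}$\\
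Corollary \ref{delay}, delay lines, no stopping rule & $H^3\epsilon^{-2}$ & $H$\\
Theorem \ref{low}, lower bounds & $H^3\epsilon^{-2}$ & $H\log(1/\epsilon)$\\ \hline
\end{tabular}
\end{center}

\subsection{Our Techniques}
We follow the exact map $\Phi$ from the weights to the first $n\approx H\log(1/\epsilon)$ filter coefficients, suitably weighted. The risk is convex in these coefficients, and the remaining ones are exponentially small. Three facts then give the result.

First, the Jacobian of $\Phi$ is well conditioned and its curvature is $\cO(\sqrt{n^3/m})$. This follows from estimates for the Krylov matrices and the resolvent of a Gaussian matrix. Second, the curvature enters the regret of SGD only through the quadratic variation of the path at dyadic time scales. That variation is in turn bounded by the regret. The curvature therefore has to be small compared with $1/\log K$, where $K$ is the number of steps, and not compared with $\epsilon$. Third, every loss in the class satisfies a self-bounding inequality. It saves a factor $H$ in the gradient variance and makes the sample size sharp.

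{\bf Notation.} For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Tuples of matrices are treated as Euclidean vectors. The norms of $D\Phi$ and $D^2\Phi$ are those of a linear and a bilinear map. From Section \ref{setup} on, $\cO$ and $\Omega$ hide only absolute constants.

\section{Related Works}
{\bf Training RNNs.} The closest work is \cite{wang}, which builds on \cite{als,al}. Cayci and Eryilmaz \cite{cayci} later treated diagonal RNNs with smooth activations. Their width is of order $\epsilon^{-2}$ with projection and $\epsilon^{-3}$ without, and it grows with $T$. Emami et al.\ \cite{emami} showed that an infinitely wide linear RNN trains like a convolution with lag-dependent scaling. Our weighting of $\Phi$ is essentially theirs.

{\bf Over-Parameterization.} Widths that depend little or not at all on $\epsilon$ are known for separable classification \cite{ji} and under interpolation \cite{liu}. With noisy labels, recent minimax results for feedforward networks use width polynomial in the sample size \cite{zhou}.

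{\bf Stochastic Optimization.} For a convex function composed with an invertible map, projected SGD has complexity $\widetilde{\cO}(\epsilon^{-3})$ \cite{fhh}. An epoch-based method with complexity $\widetilde{\cO}(\epsilon^{-2})$ is reported in \cite{tyurin} for smooth invertible maps, and we do not claim that exponent as new. Our map is not injective and our gradients are only self-bounded, so we prove the version we need (Theorem \ref{sgd}). It borrows the comparison with earlier iterates from \cite{sz} and the subdivision argument of Young integration \cite{young}. Self-bounding inequalities are standard for smooth losses \cite{sst}. Telgarsky \cite{telg} analyzes unprojected SGD on linear predictors when the gradient of the loss grows linearly.

{\bf Learning Linear Systems.} Hardt, Ma and Recht \cite{hmr} analyze gradient descent for the square loss, with independent inputs and a condition on the transfer function. Spectral filtering \cite{hazan} gives guarantees through a convex relaxation, without training a recurrent matrix.

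\section{Problem Setup and Main Results}\label{setup}
We assume that $L(y,\cdot)$ is convex, that $\E|L(y_t,0)|<\infty$, and that
\begin{equation}\label{lip}
\|v\|\le l_0+l_1\|f\|\qquad\text{for all }v\in\partial_fL(y,f),
\end{equation}
where $l_0>0$ and $l_1\ge0$. The class of \cite{wang} corresponds to $l_1=l_0$, and Lipschitz losses to $l_1=0$. Gradients are computed by the chain rule from a fixed measurable choice of subgradient.

\begin{algorithm}
\caption{SGD for a linear RNN}\label{a1}
\begin{algorithmic}
\STATE {\bfseries Input:} learning rate $\eta$, number of steps $K$, radius $\omega\in(0,\infty]$.
\STATE {\bfseries Initialization:} $\W_0,\A_0,\B$ have independent centered Gaussian entries of variances $\rho^2/m$, $1/m$, $1/d_y$.
\FOR{$k=0,1,\dots,K-1$}
\STATE Stop if $\|\W_k-\W_0\|_F^2+\|\A_k-\A_0\|_F^2>\omega^2$.
\STATE Draw a fresh sequence and set $(\W_{k+1},\A_{k+1})=(\W_k,\A_k)-\frac\eta T\sum_t\nabla_{\W,\A}L(y_t,f_t)$.
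\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\omega=\infty$ this is the algorithm of \cite{wang}, with their initialization parameter equal to $\rho^2$. Let $\tau\le K$ be the number of updates performed, and let $\cL_k$ be the risk of the network $(\W_k,\A_k,\B)$.

\begin{theo}\label{mt}
There are absolute constants $C_1,C_2,C_3$ with the following property. For $0<\epsilon\le l_0$ and $0<\delta\le1/2$, put
\begin{gather*}
\iota=\log\frac{c_\rho dH(l_0+l_1)}{\epsilon\delta},\qquad n=\lceil C_1H\iota\rceil,\qquad \ell=\log\frac n\delta,\qquad R=4c_\rho\sqrt{d\ell},\qquad \bar l=l_0+l_1HR,\\
K=\Big\lceil C_2\frac{l_0\bar l\,H^2R^2\ell}{\epsilon^2}\Big\rceil,\qquad \beta_*=C_3\,n^{3/2}R\log K,\qquad m^*=d_y\beta_*^2 .
\end{gather*}
Let $m\ge m^*$, $\beta=\sqrt{m/d_y}$ and $\eta=100R^2/(\beta^2K\epsilon)$. For every $T$ and $\mathcal D$, each of the following holds with probability at least $1-\delta$.
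\begin{enumerate}
\item[(a)] With $\omega=300R/\beta$, we have $\frac1\tau\sum_{k<\tau}\cL_k\le OPT_\rho+\epsilon$.
\item[(b)] With the same $\omega$, either $\tau=K$ or $\frac1\tau\sum_{k<\tau}\cL_k<OPT_\rho-\epsilon$.
\item[(c)] If $m\ge Km^*$ and $\omega=\infty$, then $\frac1K\sum_{k<K}\cL_k\le OPT_\rho+\epsilon$.
\end{enumerate}
\end{theo}

As functions of $\epsilon$ alone, $K=\cO(\epsilon^{-2}(\log\log\frac1\epsilon)^{5/2})$ and $m^*=\cO(\log^5\frac1\epsilon\,\log\log\frac1\epsilon)$. The constants will be chosen in the order $C_2,C_1,C_3$. With $C_0\ge1$ the absolute constant of Lemma \ref{res} below, we write
\[
q=1-1/n,\qquad \Lambda=C_0n^{3/2},\qquad \zeta=100\sqrt d\,\Lambda^2He^{-n/(2H)}/\delta .
\]

\begin{lem}\label{par}
Given $C_2\ge1$ and $c\in(0,1)$, every large enough $C_1$ gives:
\begin{enumerate}
\item $K\bar lR\zeta\le c\epsilon$, and in particular $\zeta\le1$;
\item $10+2\log_2K\le n\le2C_1K$;
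\item $n\ge2H\ge8$ and $\sum_{j\ge n}(\rho/q)^j\le2He^{-n/(2H)}$.
\end{enumerate}
\end{lem}

In the other direction, we have:

\begin{theo}\label{low}
Let $d=d_y=1$.
\begin{enumerate}
\item[(a)] Let $T\ge2H$ and $0<\epsilon\le10^{-6}l_0c_\rho$. There is a convex loss satisfying (\ref{lip}), with labels in $[-1,1]$, for which the following holds. Any learner that reaches risk $OPT_\rho+\epsilon$ with probability $3/4$ for every $\mathcal D$ needs
\[
\Omega\big(l_0(l_0+l_1c_\rho H)\,c_\rho^2H^2/\epsilon^2\big)
\]
samples, even if it may output a nonlinear predictor.
\item[(b)] Let $L(y,f)=l_0|y-f|$ and $T\ge8m$. There is a distribution with $OPT_\rho=0$ on which every linear RNN of width $m$ has risk at least $l_0c_\rho\rho^{2m}/4$. Hence a width that achieves excess risk $\epsilon$ for all $T$ and $\mathcal D$ is at least $\frac{H-1}2\log\frac{l_0c_\rho}{4\epsilon}$.
\end{enumerate}
\end{theo}

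For small $\epsilon$, the bound in (b) is attained up to a constant factor. We combine delay lines, a classical memory device \cite{ganguli}, with a large readout gain as in \cite{chizat}. Let $\bm S_p$ be the downward block shift on $(\R^p)^n$, and let $\bm E_p:\R^p\to(\R^p)^n$ be the embedding as the first block.

\begin{cor}\label{delay}
Let $m=(d+d_y)n=\cO((d+d_y)H\iota)$ and $\beta=\sqrt K\beta_*$. Start Algorithm \ref{a1} from
\[
\W_0=\rho\,\mathrm{diag}(\bm S_d,\bm S_{d_y}^\top),\qquad \A_0=\begin{pmatrix}\bm E_d\\ 0\end{pmatrix},\qquad \B=\beta\,(0,\ \bm E_{d_y}^\top),
\]
with $\eta=100R^2/(\beta^2K\epsilon)$ and $\omega=\infty$. Then $\frac1K\sum_{k<K}\cL_k\le OPT_\rho+\epsilon$ with probability at least $1-\delta$.
\end{cor}

\begin{rem}
As in \cite{wang}, the guarantees concern the average risk of the iterates. Optimality is meant in the worst case over the class (\ref{lip}). The hard loss depends on $\epsilon$, and particular losses, such as the square loss, may allow faster rates.
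\end{rem}

\section{Preliminary Properties}
Lemma \ref{par} and the lemmas of this section are proved in the Appendix. Write $\W_0=\rho\Z$ and $\B=\beta\bb$. For the Gaussian initialization, $\Z$, $\A_0$ and $\bb$ then have $N(0,1/m)$ entries. We use the coordinates $\theta=\beta(\W-\W_0,\A-\A_0)$ and set
\[
\M_j(\theta)=\B\W^j\A,\qquad \Phi(\theta)=\Big(\frac{\M_j(\theta)}{\rho^j\sqrt{j+1}}\Big)_{0\le j<n}.
\]
In these coordinates Algorithm \ref{a1} is SGD from $\theta_0=0$ with step size $\gamma=\beta^2\eta=100R^2/(K\epsilon)$.

\subsection{Properties of Random Matrix}
In the next two lemmas $n\ge8$, and $\Z\in\R^{m\times m}$ and $\Y\in\R^{m\times p}$ have independent $N(0,1/m)$ entries. The letter $C$ denotes a large absolute constant.

\begin{lem}\label{kry}
If $m\ge Cn^3p$, then with probability $1-e^{-\Omega(m/n^2)}$ all singular values of $(\Y,\Z\Y,\dots,\Z^{n-1}\Y)$ lie in $[0.9,1.1]$.
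\end{lem}

\begin{lem}\label{res}
If $m\ge Cn^3\log^3n$, then with probability $1-e^{-\Omega(m/n^3)}$ we have $\|(\I-z\Z)^{-1}\|\le C_0n^{3/2}$ for all complex $z$ with $|z|\le1-1/n$.
\end{lem}

The exponent $3/2$ is known from the spectral theory of shifted i.i.d.\ matrices \cite{aek,ces}. We give a direct proof of the uniform, non-asymptotic form above. The rest of the analysis uses only the following properties of the initialization.

\begin{def1}
An initialization is \emph{regular} if
\begin{enumerate}
\item[(i)] $\bm K_A=(\A_0,\Z\A_0,\dots,\Z^{n-1}\A_0)$ and $\bm K_b=(\bb^\top,\Z^\top\bb^\top,\dots,(\Z^\top)^{n-1}\bb^\top)$ have full column rank and singular values in $[0.9,1.1]$;
\item[(ii)] $\|(\I-z\Z)^{-1}\|\le\Lambda$ for $|z|\le q$;
\item[(iii)] $\|\Phi(0)\|\le R$ and $\sum_{j\ge n}\|\M_j(0)\|_F\le\zeta$.
\end{enumerate}
\end{def1}

\begin{lem}\label{reg}
For $m\ge m^*$, the Gaussian initialization is regular with probability at least $1-\delta/2$.
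\end{lem}

\subsection{Properties of Linear RNN}
\begin{lem}\label{geo}
Let the initialization be regular, let $\|\theta\|\le\beta/(400\Lambda)$, and put $J=D\Phi(\theta)$. Then
\[
\tfrac14\I\preceq JJ^\top\preceq4\I,\qquad \|D^2\Phi(\theta)\|\le\frac{120\Lambda}\beta,\qquad \sum_{j\ge n}\|D\M_j(\theta)\|\le\zeta .
\]
\end{lem}

The outputs of the network can be as large as $HR$. Squaring (\ref{lip}) would therefore cost $l_1^2H^2R^2$, which the next inequality avoids.

\begin{lem}\label{self}
Every $v\in\partial_fL(y,f)$ satisfies $\|v\|^2\le2l_0^2+4l_0l_1\|f\|+4l_1\ip vf$.
\end{lem}

\section{Proof of Theorem \ref{mt}}
We first bound the regret of SGD run through a weakly curved map (Theorem \ref{sgd}). We then check that a regular RNN is such a map (Theorem \ref{app}). Below, $\E_k$ is the expectation given the history before step $k$.

\begin{theo}\label{sgd}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\Phi$ be a $C^2$ map between Euclidean spaces, with $J=D\Phi$ and $\|\Phi(0)\|\le R_0$. Suppose that $\frac14\I\preceq JJ^\top\preceq4\I$ and $\|D^2\Phi\|\le\kappa$ on the ball $\|\theta\|\le600R_0$. Consider random iterates
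\[
\theta_0=0,\qquad \theta_{k+1}=\theta_k-\gamma\,(J(\theta_k)^\top g_k+e_k),\qquad u_k=\Phi(\theta_k),
\]
and let $\tau=\min(K,\inf\{k:\|\theta_k\|>300R_0\})$. Let $F$ be continuous, and assume that for $k<\tau$
\begin{gather}
F(u_k)-F(u)\le\ip{\E_kg_k}{u_k-u}+\xi\quad\text{whenever }\|u\|\le601R_0,\label{h1}\\
\|g_k\|^2\le G^2+\lambda\ip{g_k}{u_k},\qquad \|e_k\|\le\xi/R_0,\label{h2}
\end{gather}
where $G,\lambda,\xi\ge0$. Assume also that $1\le\ell\le K$ and
\begin{equation}\label{h3}
\max\Big\{\frac{\gamma^2G^2K\ell}{R_0^2},\ \gamma\lambda\ell,\ \frac{\gamma K\xi}{R_0^2},\ \kappa R_0\log(2K)\Big\}\le c_0 .
\end{equation}
Then for each fixed $u^*$ with $\|u^*\|\le R_0$, with probability at least $1-(5+\log_2K)e^{-\ell}$,
\begin{equation}\label{regret}
\gamma\sum_{k<\tau}\big(F(u_k)-F(u^*)\big)\le17R_0^2-\tfrac14\|\theta_\tau\|^2 .
\end{equation}
\end{theo}

{\bf Proof of Theorem \ref{sgd}:}
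Replacing $\theta,u,g,e,F$ by $\theta/R_0$, $u/R_0$, $\gamma g/R_0$, $\gamma e/R_0$, $\gamma F/R_0^2$, we may assume $R_0=\gamma=1$. For $k<\tau$ we have $\|u_k\|\le601$, so (\ref{h2}) gives $\|g_k\|\le G+601\lambda$. By (\ref{h3}) and $\ell\le K$,
\begin{equation}\label{small}
\ell\|g_k\|=\cO(\sqrt{c_0}).
\end{equation}
In particular $\|\theta_\tau\|\le600$. Freeze the path outside $[0,\tau]$: set $\theta_k=0$ for $k<0$, $\theta_k=\theta_\tau$ for $k>\tau$, and $g_k=e_k=0$ unless $0\le k<\tau$.

Let $\bar K\in[2K,4K)$ be a power of two, and let $h$ range over $1,2,4,\dots,\bar K$. Define
\[
Q_h=\frac1h\sum_{a\in\mathbb Z}\|\theta_{a+h}-\theta_a\|^2,\qquad Q=\sum_hQ_h,\qquad N=\sum_k\|g_k\|^2,\qquad \mathcal E=\ell N+\kappa Q+K\xi .
\]
We will show that $\mathcal E=\cO(c_0)$. Let $V(a,h)$ be the sum of $\|\theta_j-\theta_i\|^2$ over $[i,j]=[a,a+h]$ and all intervals obtained from it by repeated halving, down to length one. Counting the intervals of each length gives
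\begin{equation}\label{count}
\frac1h\sum_{a\in\mathbb Z}V(a,h)=\sum_{h'\le h}Q_{h'}\le Q .
\end{equation}

\emph{Step 1: one window.} Fix $a$, $b=a+h$ and $\|u\|\le601$. Put $P=J^\top(JJ^\top)^{-1}$ and
\[
\chi(\theta)=P(\theta)\big[\Phi(\theta)-u-J(\theta)(\theta-\theta_a)\big].
\]
On the ball, $\|P\|\le2$ and $\|DP\|=\cO(\kappa)$. The bracket has norm $\cO(1)$, and its derivative $-D^2\Phi[\,\cdot\,,\theta-\theta_a]$ has norm $\cO(\kappa)$. So $\chi$ is bounded by $\cO(1)$ and is $\cO(\kappa)$-Lipschitz. Moreover $J(\theta)(\theta-\theta_a+\chi(\theta))=\Phi(\theta)-u$. With $\Delta_k=\theta_{k+1}-\theta_k$, this gives the exact identity
\[
\ip{g_k}{u_k-u}=-\ip{\Delta_k+e_k}{\theta_k-\theta_a+\chi(\theta_k)} .
\]
We sum it over $a\le k<b$. First,
\[
\sum_k\ip{\Delta_k}{\theta_k-\theta_a}=\tfrac12\|\theta_b-\theta_a\|^2-\tfrac12\sum_k\|\Delta_k\|^2 .
\]
Next, let $I[i,j]=\ip{\chi(\theta_i)}{\theta_j-\theta_i}$. For $i<k<j$,
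\[
|I[i,k]+I[k,j]-I[i,j]|=|\ip{\chi(\theta_k)-\chi(\theta_i)}{\theta_j-\theta_k}|\le\cO(\kappa)\big(\|\theta_k-\theta_i\|^2+\|\theta_j-\theta_k\|^2\big).
\]
Repeated halving yields $|\sum_k\ip{\Delta_k}{\chi(\theta_k)}-I[a,b]|\le\cO(\kappa)V(a,h)$. Since $\|\chi(\theta_a)\|\le2\|u-u_a\|$, we obtain
\begin{equation}\label{win}
\sum_{k=a}^{b-1}\ip{g_k}{u_k-u}\le2\|u-u_a\|\|\theta_b-\theta_a\|-\tfrac12\|\theta_b-\theta_a\|^2+\cO\Big(\kappa V(a,h)+\sum_{k=a}^{b-1}(\|g_k\|^2+\|e_k\|)\Big).
\end{equation}

\emph{Step 2: two consequences.} By (\ref{count}), some $a\in(-\bar K/2,0]$ has $V(a,\bar K)\le2Q$. Its window contains $[0,\tau]$, so for all $\|u\|\le601$
\begin{equation}\label{glob}
\sum_{k<\tau}\ip{g_k}{u_k-u}\le4\|u-u_0\|^2-\tfrac14\|\theta_\tau\|^2+\cO(\mathcal E).
\end{equation}
Now take $u=u_a$ in (\ref{win}), sum over $0\le a<\tau$ and divide by $h$. Windows with $a\ge\tau$ contribute nothing to $Q_h$. Those with $a<0$ contribute $\cO(1)$, because fewer than $h$ of them have a nonzero increment. Therefore
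\begin{equation}\label{loc}
\tfrac12Q_h\le\sum_{k<\tau}\ip{g_k}{w_k^h}+\cO(1+\mathcal E),\qquad w^h_k=\frac1h\sum_{a=\max(0,k-h+1)}^k(u_a-u_k).
\end{equation}

\emph{Step 3: concentration.} Let $w_k$ be determined before step $k$, with $\|w_k\|\le1202$ for $k<\tau$, and put $X_k=2\ell\ip{g_k}{w_k}$. By (\ref{small}), $|X_k|\le1/2$. On this range $e^{x-x^2}\le1+x$, so $\exp\sum_k(X_k-\E_kX_k-X_k^2)$ is a supermartingale. By Markov's inequality, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{mart}
\sum_{k<\tau}\ip{g_k-\E_kg_k}{w_k}\le\tfrac12+\cO(\ell N).
\end{equation}
Let $u^\circ$ minimize $F$ on $\|u\|\le601$. From now on assume (\ref{mart}) for $w_k=u^*-u_k$, for $w_k=u^\circ-u_k$, and for each $w_k=w_k^h$. These are at most $5+\log_2K$ sequences.

\emph{Step 4: closing the estimates.} By (\ref{h1}), (\ref{mart}) and (\ref{glob}),
\[
S:=\sum_{k<\tau}(F(u_k)-F(u^\circ))\le\cO(1+\mathcal E).
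\]
For $0\le a\le k<\tau$, (\ref{h1}) and $F(u_k)\ge F(u^\circ)$ give $\ip{\E_kg_k}{u_a-u_k}\le F(u_a)-F(u^\circ)+\xi$. The right side is nonnegative, and each $a$ occurs in at most $h$ of the vectors $w_k^h$. Thus $\sum_{k<\tau}\ip{\E_kg_k}{w_k^h}\le S+K\xi$. With (\ref{loc}) and (\ref{mart}), this gives $Q_h\le\cO(1+\mathcal E)$ for every $h$. Hence $\kappa Q\le\cO(c_0)(1+\mathcal E)$.

By (\ref{h2}) and by (\ref{glob}) with $u=0$, we also have $\ell N\le\ell KG^2+\ell\lambda\,\cO(1+\mathcal E)\le\cO(c_0)(1+\mathcal E)$. Altogether $\mathcal E\le\cO(c_0)(1+\mathcal E)$, so $\mathcal E=\cO(c_0)$ when $c_0$ is small. Finally, $\|u^*-u_0\|\le2$, so (\ref{h1}), (\ref{mart}) and (\ref{glob}) bound the left side of (\ref{regret}) by $16+\frac12+\cO(c_0)-\frac14\|\theta_\tau\|^2$. \QEDA

We return to the RNN. For $u=(u^{(j)})_{j<n}$, let $F(u)$ be the risk of the filter that equals $\rho^j\sqrt{j+1}\,u^{(j)}$ for $j<n$ and vanishes afterwards. This function is convex and finite. Put $\xi=c_0\epsilon/100$.

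\begin{theo}\label{app}
Let the initialization be regular, let $1\le s\le\sqrt K$ and $\beta\ge s\beta_*$, and put $R_0=sR$. Define $\tau$ as in Theorem \ref{sgd}. Then $|\cL_k-F(u_k)|\le\xi$ for $k<\tau$. For each fixed $u^*$ with $\|u^*\|\le R_0$, (\ref{regret}) holds with probability at least $1-\delta/2$.
\end{theo}

{\bf Proof of Theorem \ref{app}:}
For large $C_3$, Lemma \ref{geo} applies on $\|\theta\|\le600R_0$, and $\kappa=120\Lambda/\beta$ satisfies $\kappa R_0\log(2K)\le c_0$. Fix $k<\tau$ and write $\M_j=\M_j(\theta_k)$. Since $\sum_j(j+1)\rho^{2j}\le H^2$, Cauchy--Schwarz, property (iii) and Lemma \ref{geo} give
\[
\sum_{j<n}\|\M_j\|_F\le H\|u_k\|\le601sHR,\qquad \sum_{j\ge n}\|\M_j\|_F\le301sR\zeta .
\]
The outputs of the network and of its truncation therefore have norm $\cO(sHR)$, and $L$ is $\cO(s\bar l)$-Lipschitz on that range. Let $v_t$ be the subgradient used at time $t$ of the fresh sample, and let $\bm\Gamma_j=\frac1T\sum_{t>j}v_tx_{t-j}^\top$. Then $\|\bm\Gamma_j\|_F^2\le\frac1T\sum_t\|v_t\|^2=\cO(s^2\bar l^2)$. The update has the form required by Theorem \ref{sgd}, with
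\[
g_k=\big(\rho^j\sqrt{j+1}\,\bm\Gamma_j\big)_{j<n},\qquad e_k=\sum_{j\ge n}D\M_j(\theta_k)^\top\bm\Gamma_j .
\]
Each of the three quantities
\[
|\cL_k-F(u_k)|,\qquad \Big|\sum_{j\ge n}\ip{\bm\Gamma_j}{\M_j}\Big|,\qquad R_0\|e_k\|
\]
is $\cO(s^2\bar lR\zeta)$, hence at most $\xi/2$ by Lemma \ref{par}. Convexity of $L$ gives
\[
\cL_k-F(u)\le\ip{\E_kg_k}{u_k-u}+\E_k\sum_{j\ge n}\ip{\bm\Gamma_j}{\M_j},
\]
which proves (\ref{h1}). Next, $\frac1T\sum_t\ip{v_t}{f_t}=\sum_j\ip{\bm\Gamma_j}{\M_j}\le\ip{g_k}{u_k}+\xi$. By Lemma \ref{self},
\[
\|g_k\|^2\le\frac{H^2}T\sum_t\|v_t\|^2\le\cO(sH^2l_0\bar l)+4l_1H^2\ip{g_k}{u_k}.
\]
This is (\ref{h2}) with $G^2=\cO(sH^2l_0\bar l)$ and $\lambda=4l_1H^2$. The first two entries of (\ref{h3}) are $\cO(1/C_2)$, where the second uses $l_1\epsilon\le l_0\bar l$. The third equals $c_0/s^2$. Finally $1\le\ell\le K$, and $(5+\log_2K)e^{-\ell}\le\delta/2$ by Lemma \ref{par}. \QEDA

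{\bf Proof of Theorem \ref{mt}:}
By Lemma \ref{reg} we may condition on a regular initialization. Let $\M^*$ attain $OPT_\rho$, and put $u^*=(\rho^{-j}\M_j^*/\sqrt{j+1})_{j<n}$. Then $\|u^*\|^2\le c_\rho^2d(1+\log n)\le R^2$ and
\[
F(u^*)\le OPT_\rho+\bar l\,c_\rho H\rho^n\le OPT_\rho+\xi .
\]
For (a) and (b), apply Theorem \ref{app} with $s=1$. Since $\gamma K=100R^2/\epsilon$,
\[
\frac1\tau\sum_{k<\tau}\cL_k-OPT_\rho\le\frac K\tau\cdot\frac{\epsilon}{100}\Big(17-\frac{\|\theta_\tau\|^2}{4R^2}\Big)+2\xi .
\]
If $\tau=K$, the right side is at most $\epsilon$. If $\tau<K$, then $\|\theta_\tau\|>300R$ and the right side is less than $-\epsilon$.

For (c), let $\hat u$ minimize $\gamma KF(u)+17\|u\|^2$, and let $s=\max(1,\|\hat u\|/R)$. Both are deterministic. From $F(u)\ge F(0)-l_0H\|u\|$ we get $17\|\hat u\|\le\gamma Kl_0H$, so $s\le6l_0HR/\epsilon\le\sqrt K$. As $\beta\ge\sqrt K\beta_*$, Theorem \ref{app} applies with this $s$ and the comparator $\hat u$. Let $\tau$ be its exit time, which is now used only in the analysis. Optimality of $\hat u$ means $-34\hat u\in\gamma K\,\partial F(\hat u)$. So for $k<\tau$,
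\[
\gamma K\big(F(u_k)-F(\hat u)\big)\ge-34\|\hat u\|\|u_k\|\ge-34\cdot601\,R_0^2=-20434R_0^2 .
\]
The left side of (\ref{regret}) is thus at least $-20434R_0^2$. If $\tau<K$, its right side would be below $-22483R_0^2$. Hence $\tau=K$. Adding $\gamma K(F(\hat u)-F(u^*))\le17R^2-17\|\hat u\|^2$ to (\ref{regret}) gives $\gamma\sum_{k<K}(F(u_k)-F(u^*))\le34R^2$. The average excess risk is at most $0.34\epsilon+2\xi\le\epsilon$. \QEDA

{\bf Proof of Corollary \ref{delay}:}
Here $\bm K_A$ and $\bm K_b$ have orthonormal columns. Since $\|\Z\|\le1$, the resolvent has norm at most $n\le\Lambda$ for $|z|\le q$. All $\M_j(0)$ vanish. So the initialization is regular, and the proof of (c) applies unchanged. \QEDA

\section{Proof of Theorem \ref{low}}
{\bf Part (a).} We use Assouad's method \cite{tsy}. The inputs are sinusoids, so that a whole sequence reveals only three noisy numbers about the filter. A constant offset keeps the outputs of order $c_\rho H$, where (\ref{lip}) permits large slopes. Put
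\[
N=\lfloor H\rfloor,\quad \alpha=\frac{c_\rho}6,\quad a=\frac{\alpha N}3,\quad \hat l=\frac{l_0}3+l_1a,\quad p=\frac{l_0}{3\hat l},\quad \mu=\frac{2304\,\epsilon}{\alpha^2N}.
\]
The bound on $\epsilon$ gives $\mu\le l_0/(144a)$. Let $\psi$ be a function whose derivative at $f$ is $f$ clipped to $[-6a,6a]$. Set $L(y,f)=0$ for $y<0$, and
\[
L(y,f)=\hat l\,y\,(f-a)_+-\frac{l_0}6f+\mu\psi(f)\qquad\text{for }y\in[0,1].
\]
This loss is convex. It satisfies (\ref{lip}), since the first term has a nonzero subgradient only where $f\ge a$.

For $v\in\{0,1\}^N$, let $M^v_j=\alpha(1+v_j)$ for $0\le j<N$, and $M_j^v=0$ afterwards. As $\rho^{N-1}\ge1/e$, we have $|M^v_j|\le c_\rho\rho^j$. Draw $\nu,\phi$ independently and uniformly from $[0,2\pi)$, and let $x_t=\frac23+\frac13\cos(\nu t+\phi)$. For $t\ge N$ the output of $M^v$ lies in $[a,6a]$ and equals
\begin{gather*}
f_t^v=r_0+r_1\cos(\nu t+\phi)+r_2\sin(\nu t+\phi),\\
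(r_0,r_1,r_2)=\frac13\sum_jM_j^v\,(2,\ \cos\nu j,\ \sin\nu j).
\end{gather*}
Note that $|r_i|\le4a$. Given $(\nu,\phi)$, draw independent signs $s_0,s_1,s_2$ with means $18\mu r_i/l_0\in[-\frac12,\frac12]$, and an independent Bernoulli variable $\sigma$ with mean $p$. Set $y_t=-1$ for $t<N$, and
\[
y_t=\frac\sigma6\big(3-s_0-s_1\cos(\nu t+\phi)-s_2\sin(\nu t+\phi)\big)\in[0,1]\qquad\text{for }t\ge N.
\]
This defines a distribution $\mathcal D_v$.

For $t\ge N$ we have $\E[\hat ly_t\mid\nu,\phi]=l_0/6-\mu f_t^v$. On $[a,6a]$, the conditional risk of a prediction $f$ is therefore $\frac\mu2(f-f_t^v)^2$ plus a constant. It decreases to the left of this interval and does not decrease to the right. So $M^v$ attains $OPT_\rho$, and we may clip the learner's predictor $\hat f$ to $[a,6a]$. Its excess risk is then $\frac\mu2\|\hat f-f^v\|_2^2$, where $\|f\|_2^2=\frac1T\sum_{t\ge N}\E f_t^2$.

Let $d_H$ be the Hamming distance. Parseval's identity and $T\ge2N$ give $\|f^v-f^{v'}\|_2^2\ge\alpha^2d_H(v,v')/36$. Let $f^{\hat v}$ be a nearest member of the family to $\hat f$. By the triangle inequality, the excess risk is at least
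\begin{equation}\label{ham}
\frac\mu8\|f^{\hat v}-f^v\|_2^2\ge\frac{\mu\alpha^2}{288}\,d_H(\hat v,v)=\frac{8\epsilon}N\,d_H(\hat v,v).
\end{equation}

A sample is a function of $(\nu,\phi,\sigma,\sigma s_0,\sigma s_1,\sigma s_2)$. Flipping one coordinate of $v$ moves $(r_0,r_1,r_2)$ by a vector of squared length $5\alpha^2/9$. Two signs with means $e,e'\in[-\frac12,\frac12]$ have Kullback--Leibler divergence at most their $\chi^2$ divergence, which is at most $\frac43(e-e')^2$. The divergence per sample is therefore at most
\[
p\cdot\frac43\Big(\frac{18\mu}{l_0}\Big)^2\frac{5\alpha^2}9=\frac{80\mu^2\alpha^2}{l_0\hat l}.
\]
Suppose the number of samples is at most $l_0\hat l/(640\mu^2\alpha^2)$, a quantity of the order claimed. By Pinsker's inequality, the sample laws of neighboring $v$ are within total variation $1/4$. For uniform $v$, each coordinate of $\hat v$ is then wrong with probability at least $3/8$. So some $v$ has $\E\,d_H(\hat v,v)\ge3N/8$. Since $d_H\le N$, it follows that $d_H(\hat v,v)>N/8$ with probability at least $2/7>1/4$. By (\ref{ham}), the learner fails on $\mathcal D_v$.

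{\bf Part (b).} This is the classical Hankel rank argument. Let the $x_t$ be independent uniform signs. Let $y_t$ be the output of the filter $M^*$ whose only nonzero coefficient is $M^*_{2m-1}=c_\rho\rho^{2m}$. The matrix $(M^*_{i+j})_{0\le i,j<2m}$ has $2m$ singular values equal to $c_\rho\rho^{2m}$. For $M_j=\B\W^j\A$, the corresponding matrix has rank at most $m$. By the Eckart--Young theorem, their squared Frobenius distance is at least $mc_\rho^2\rho^{4m}$. Each lag occurs at most $2m$ times, so
\[
\sum_{j\le4m-2}(M_j-M_j^*)^2\ge c_\rho^2\rho^{4m}/2 .
\]
Khintchine's inequality $\E|\sum_ja_jx_j|\ge\|a\|/\sqrt2$ \cite{szarek} gives $\E|f_t-y_t|\ge c_\rho\rho^{2m}/2$ for $t\ge4m-1$. This covers at least half of the times. The last claim follows from $\log(1/\rho)\le1/(H-1)$. \QEDA

\section{Conclusion}
The minimax sample complexity of competing with stable linear systems is $\widetilde\Theta(H^3/\epsilon^2)$ for convex losses with linearly growing gradients, and $\widetilde\Theta(H^2/\epsilon^2)$ for Lipschitz ones. SGD on a Gaussian linear RNN attains both at a width polylogarithmic in the accuracy. From a delay-line initialization it also attains the optimal width. We have not determined the optimal width for the Gaussian initialization. It lies between $H\log(1/\epsilon)$ and $H^3\,\mathrm{polylog}(H/\epsilon)$.

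\begin{thebibliography}{99}
\bibitem{wang} L. Wang, T. Wang, S. Yi, B. Shen, B. Hu, and X. Cao, ``Linear RNNs provably learn linear dynamic systems,'' arXiv:2211.10582.
\bibitem{als} Z. Allen-Zhu, Y. Li, and Z. Song, ``On the convergence rate of training recurrent neural networks,'' NeurIPS, 2019.
\bibitem{al} Z. Allen-Zhu and Y. Li, ``Can SGD learn recurrent neural networks with provable generalization?'' NeurIPS, 2019.
\bibitem{cayci} S. Cayci and A. Eryilmaz, ``Convergence of gradient descent for recurrent neural networks: A nonasymptotic analysis,'' arXiv:2402.12241.
\bibitem{emami} M. Emami, M. Sahraee-Ardakan, P. Pandit, S. Rangan, and A. K. Fletcher, ``Implicit bias of linear RNNs,'' ICML, 2021.
\bibitem{ji} Z. Ji and M. Telgarsky, ``Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks,'' ICLR, 2020.
\bibitem{liu} C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma, ``Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems,'' arXiv:2306.02601.
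\bibitem{zhou} J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, and Y. Ying, ``Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent,'' arXiv:2606.06772.
\bibitem{fhh} I. Fatkhullin, N. He, and Y. Hu, ``Stochastic optimization under hidden convexity,'' arXiv:2401.00108.
\bibitem{tyurin} A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets, ``LongTails: Automated research in optimization,'' arXiv:2611.13872.
\bibitem{sz} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' ICML, 2013.
\bibitem{young} L. C. Young, ``An inequality of the H\"older type, connected with Stieltjes integration,'' \emph{Acta Math.}, vol. 67, 1936.
\bibitem{sst} N. Srebro, K. Sridharan, and A. Tewari, ``Smoothness, low noise and fast rates,'' NeurIPS, 2010.
\bibitem{telg} M. Telgarsky, ``Stochastic linear optimization never overfits with quadratically-bounded losses on general data,'' arXiv:2202.06915.
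\bibitem{hmr} M. Hardt, T. Ma, and B. Recht, ``Gradient descent learns linear dynamical systems,'' \emph{JMLR}, vol. 19, 2018.
\bibitem{hazan} E. Hazan, H. Lee, K. Singh, C. Zhang, and Y. Zhang, ``Spectral filtering for general linear dynamical systems,'' NeurIPS, 2018.
\bibitem{ganguli} S. Ganguli, D. Huh, and H. Sompolinsky, ``Memory traces in dynamical systems,'' \emph{PNAS}, vol. 105, 2008.
\bibitem{chizat} L. Chizat, E. Oyallon, and F. Bach, ``On lazy training in differentiable programming,'' NeurIPS, 2019.
\bibitem{aek} J. Alt, L. Erd\H{o}s, and T. Kr\"uger, ``Spectral radius of random matrices with independent entries,'' \emph{Probab. Math. Phys.}, vol. 2, 2021.
\bibitem{ces} G. Cipolloni, L. Erd\H{o}s, and D. Schr\"oder, ``Optimal lower bound on the least singular value of the shifted Ginibre ensemble,'' arXiv:1908.01653.
\bibitem{tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
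\bibitem{szarek} S. J. Szarek, ``On the best constants in the Khinchin inequality,'' \emph{Studia Math.}, vol. 58, 1976.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{toh} C. Thrampoulidis, S. Oymak, and B. Hassibi, ``The Gaussian min-max theorem in the presence of convexity,'' arXiv:1408.4837.
\end{thebibliography}

\appendix
\section*{Standard Facts}
All Gaussian entries below are independent and $N(0,1/m)$. Besides the usual chi-square tail bounds, we use three facts. The first two can be found in \cite{ds}.
\begin{enumerate}
\item A $1$-Lipschitz function $\varphi$ of the entries satisfies $\E e^{s(\varphi-\E\varphi)}\le e^{s^2/(2m)}$. A one-sided deviation by $t$ from its mean or its median has probability at most $e^{-mt^2/2}$.
\item An $a\times b$ Gaussian matrix has expected norm at most $(\sqrt a+\sqrt b)/\sqrt m$.
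\item (Gordon's inequality, \cite[Theorem II.1(i)]{toh}.) Let $u,v$ range over the unit sphere of $\R^m$, let $g,h$ be Gaussian vectors, and let $\psi$ be continuous. Then
\[
\Pr\big[\min_u\max_v\,\{v^\top\Z u+\psi(u,v)\}<t\big]\le2\Pr\big[\min_u\max_v\,\{g^\top v+h^\top u+\psi(u,v)\}\le t\big].
\]
\end{enumerate}

\section*{Proof of Lemma \ref{par}}
Each of $c_\rho$, $d$, $H$, $1/\delta$ and $(l_0+l_1)/\epsilon$ lies in $[1,e^\iota]$, and $\iota\ge2$. So $n$, $\Lambda$, $R$, $\bar l/\epsilon$ and $K$ are at most $(C_0C_1C_2e^\iota)^{\cO(1)}$, while $e^{-n/(2H)}\le e^{-C_1\iota/2}$ and $n\ge C_1\iota$. For large $C_1$ this gives 1) and the first half of 2). The definition of $K$ gives $K\ge16H\ell\,\delta e^\iota\ge H\iota$, so $n\le2C_1K$. For 3), $n\ge2H$ implies $\rho/q\le1-1/(2H)$, and we sum the geometric series. \QEDA

\section*{Proof of Lemma \ref{kry}}
We reveal $\Z$ along Gram--Schmidt directions, as in \cite{als,wang}. Set $\bm F_0=\Y$. Let $\bm U_i$ consist of the $p$ new orthonormal columns that Gram--Schmidt produces from $(\bm F_0,\dots,\bm F_i)$, and set $\bm F_{i+1}=\Z\bm U_i$. The block $\bm U_i$ is determined by $\Y,\Z\bm U_0,\dots,\Z\bm U_{i-1}$ and is orthogonal to the earlier blocks. Hence $\bm F=(\bm F_0,\dots,\bm F_{n-1})$ has independent $N(0,1/m)$ entries.

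Write $\bm F=\bm U\bm T$ for its QR factorization, and put $\bm S=\bm S_p$, $\bm E=\bm E_p$. We have $\Z\bm Uw=\bm U\bm T\bm Sw$ whenever the last block of $w$ vanishes. As $\bm T$ is upper triangular, induction gives
\begin{equation}\label{arn}
\Z^j\Y=\bm U(\bm T\bm S)^j\bm T\bm E,\qquad 0\le j<n .
\end{equation}
The Krylov matrix is thus $\bm U\bm\Xi$, where $\bm\Xi=\bm T\bm\Xi'$ and $\bm\Xi'=\bm E\bm E^\top+\bm S\bm\Xi\bm S^\top=\I+\bm S(\bm\Xi-\I)\bm S^\top$. Therefore
\[
\bm\Xi-\I=(\bm T-\I)\bm\Xi'+\bm S(\bm\Xi-\I)\bm S^\top .
\]
Iterating and using $\bm S^n=0$ gives $\|\bm\Xi-\I\|\le n\|\bm T-\I\|(1+\|\bm\Xi-\I\|)$. So $\|\bm T-\I\|\le1/(11n)$ implies $\|\bm\Xi-\I\|\le0.1$, which is the claim.

The entries of $\bm T$ above the diagonal are independent $N(0,1/m)$, and $mT_{ii}^2$ is chi-square with $m-i+1$ degrees of freedom. By Jensen's inequality, the strictly upper part has expected norm at most that of a full Gaussian matrix, namely $2\sqrt{np/m}\le1/(44n)$. By concentration, its norm and all $|T_{ii}-1|$ are at most $1/(22n)$, except with probability $\cO(np)e^{-\Omega(m/n^2)}=e^{-\Omega(m/n^2)}$. \QEDA

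\section*{Proof of Lemma \ref{res}}
Gordon's inequality handles real $z$, and the positivity of Gaussian moments carries the bound to complex $z$. Let $q=1-1/n$, $N=\lceil2n\log m\rceil$ and $p=\lceil\log m\rceil$, so that $q^N\le m^{-2}$. The hypothesis makes $m/(n^3\log^3m)$ larger than any prescribed constant. For a random matrix or vector write $[\X]_r=(\E\|\X\|^r)^{1/r}$.

\emph{Step 1: a crude bound on powers.} Let $k\le N$. Apply (\ref{arn}) with $k+1$ blocks to a Gaussian vector $y$. It gives $\|\Z^ky\|\le\|\bm F\|^{k+1}\le e^{(k+1)(\|\bm F\|-1)}$, where $\bm F$ is an $m\times(k+1)$ Gaussian matrix. By Facts 1 and 2,
\[
[\Z^ky]_{4p}\le\exp\big((k+1)^{3/2}/\sqrt m+2p(k+1)^2/m\big)\le2 .
\]
Since $\E_y\|\Z^ky\|^2=\|\Z^k\|_F^2/m$, Jensen's inequality gives $[\Z^k]_{4p}\le2\sqrt m$.

\emph{Step 2: the real point.} Let $\lambda=1/q\in[1+1/n,2]$. Apply Fact 3 to $-\Z$ with $\psi=\lambda u^\top v$. It compares $s_{\min}(\lambda\I-\Z)$ with $\min_u\{\|\lambda u+g\|+h^\top u\}$. The quantities $\|g\|$, $\|h\|$ and $h^\top g/\|g\|$ concentrate. So, outside an event of probability $e^{-\Omega(m/n^3)}$, there is an orthonormal pair $\bar g,\bar h$ with $\|g-\bar g\|+\|h-\bar h\|<n^{-3/2}/10$.

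For a unit vector $u$ put $a=-\bar g^\top u$, $s=\sqrt{1-a^2}$ and $x=\lambda-a$. Then $1/n\le x\le3$ and $s^2\le2(1-a)\le2x$, so
\[
\|\lambda u+\bar g\|+\bar h^\top u\ge\sqrt{x^2+s^2}-s\ge\frac{x^2}{x+2s}\ge\frac{x^{3/2}}5\ge\frac{n^{-3/2}}5 .
\]
Hence $\|(\I-q\Z)^{-1}\|\le20n^{3/2}$ with probability $1-e^{-\Omega(m/n^3)}$.

\emph{Step 3: complex points.} Let $\bm P(z)=\sum_{k<N}z^k\Z^k$, so that $(\I-z\Z)\bm P(z)=\I-z^N\Z^N$. Split on the event of Step 2, and use H\"older's inequality on its complement. With Step 1,
\[
[\bm P(q)]_{2p}\le20n^{3/2}(1+2m^{-3/2})+2N\sqrt m\,e^{-\Omega(m/(n^3p))}=\cO(n^{3/2}).
\]
Every mixed moment of the entries of $\Z$ is nonnegative. So $\E\,\mathrm{Tr}\,(\bm P(z)\bm P(z)^*)^p$ is a polynomial in $z,\bar z$ with nonnegative coefficients, and on $|z|\le q$ it is largest at $z=q$. It follows that $\E\|\bm P(z)\|^{2p}\le m\,\E\|\bm P(q)\|^{2p}$ on this disc.

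By the maximum principle and Bernstein's inequality for polynomials, $\sup_{|z|\le q}\|\bm P(z)\|$ is at most twice the maximum over $8N$ equally spaced points of the circle $|z|=q$. The $L^{2p}$ norm of the supremum is therefore at most $2(8Nm)^{1/(2p)}[\bm P(q)]_{2p}=\cO(n^{3/2})$. By Markov's inequality, with probability greater than $1/2$ the supremum is $\cO(n^{3/2})$ and $q^N\|\Z^N\|\le1/2$. In that case $(\I-z\Z)^{-1}=\bm P(z)(\I-z^N\Z^N)^{-1}$ has norm $\cO(n^{3/2})$ on the disc.

\emph{Step 4: amplification.} The function $\min_{|z|\le q}s_{\min}(\I-z\Z)$ is $1$-Lipschitz in $\Z$. By Step 3 its median is $\Omega(n^{-3/2})$. By Fact 1 it is at least half its median with probability $1-e^{-\Omega(m/n^3)}$. \QEDA

\section*{Proof of Lemma \ref{reg}}
Since $n\le2C_1K$, a large $C_3$ makes $m^*$ exceed any prescribed multiple of $n^3(d+d_y+\log^3n+\log(1/\delta))$. Apply Lemma \ref{kry} to $(\Z,\A_0)$ and to $(\Z^\top,\bb^\top)$, and apply Lemma \ref{res}. This gives (i) and (ii) with probability at least $1-\delta/4$.

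Now fix $(\Z,\A_0)$ satisfying (ii) and $\|\bm K_A\|\le1.1$, and use only the randomness of $\B$. For a fixed matrix $\X$ we have $\E\|\B\X\|_F^2=\|\X\|_F^2$. Hence $\E\|\Phi(0)\|^2\le1.21\,d(1+\log n)$. Also $\|\Phi(0)\|$ is $1.1$-Lipschitz in $\B$, whose entries have variance at most $1$. So with probability at least $1-\delta/8$,
\[
\|\Phi(0)\|\le1.1\big(\sqrt{d(1+\log n)}+\sqrt{2\log(8/\delta)}\big)\le R .
\]
By (ii) and Cauchy's estimate, $\|\Z^j\|\le\Lambda q^{-j}$. Lemma \ref{par} then gives
\[
\E\sum_{j\ge n}\|\M_j(0)\|_F\le2.2\sqrt d\,\Lambda He^{-n/(2H)}\le\delta\zeta/8 .
\]
Markov's inequality completes (iii). \QEDA

\section*{Proof of Lemma \ref{geo}}
Write $\W=\rho(\Z+\bm\Delta)$. Then $\|\bm\Delta\|_F\le1/(300\Lambda)$ and $\|\A-\A_0\|_F\le1/(400\Lambda)$. Let $\Psi(z)=(\I-z(\Z+\bm\Delta))^{-1}$ and $\Psi_0(z)=(\I-z\Z)^{-1}$. A Neumann series gives $\|\Psi(z)\|\le2\Lambda$ for $|z|\le q$. The generating function of the filter is $\sum_j\rho^{-j}\M_jz^j=\beta\,\bb\Psi\A$.

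For a matrix power series $P=\sum_jP_jz^j$, define
\[
|P|^2=\sum_{j<n}\|P_j\|_F^2,\qquad |P|_*^2=\sum_{j<n}\frac{\|P_j\|_F^2}{j+1}.
\]
The seminorm $|\cdot|_*$ is the Euclidean norm in the coordinates of $\Phi$. Multiplication by $z$ increases neither seminorm, and
\begin{equation}\label{carl}
|PP'|_*\le|P|\,|P'|,\qquad |\Psi P|\le6\Lambda|P|,\qquad |P\Psi|\le6\Lambda|P| .
\end{equation}
The first bound is Carleman's inequality. It follows by summing $\|(PP')_j\|_F^2/(j+1)\le\sum_{i\le j}\|P_i\|_F^2\|P'_{j-i}\|_F^2$ over $j<n$. For the other two, truncate $P$ to degree $n-1$, apply Parseval's identity on $|z|=q$, and use $q^{-(n-1)}\le e$.

\emph{Curvature.} By (i), $|\X\Psi_0\A_0|=\|\X\bm K_A\|_F\le1.1\|\X\|_F$, and likewise $|\bb\Psi_0\X|\le1.1\|\X\|_F$. The resolvent identity gives
\[
\Psi\A-\Psi_0\A_0=\Psi(\A-\A_0)+z\Psi\bm\Delta\Psi_0\A_0,\qquad \bb\Psi-\bb\Psi_0=z\,\bb\Psi_0\bm\Delta\Psi .
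\]
By (\ref{carl}), both differences have $|\cdot|\le0.1$. Hence $|\X\Psi\A|\le2\|\X\|_F$ and $|\bb\Psi\X|\le2\|\X\|_F$. The second derivative of $\beta\,\bb\Psi\A$ with respect to $\theta$, in unit directions $(\X,\Y)$ and $(\X',\Y')$, is
\[
\frac1\beta\Big[\frac{z^2}{\rho^2}\,\bb\Psi(\X\Psi\X'+\X'\Psi\X)\Psi\A+\frac z\rho\,\bb\Psi(\X\Psi\Y'+\X'\Psi\Y)\Big].
\]
By (\ref{carl}), $|(\bb\Psi\X)(\Psi\X'\Psi\A)|_*\le24\Lambda$ and $|(\bb\Psi\X)(\Psi\Y')|_*\le12\Lambda$. The other two terms are symmetric. With $\rho\ge3/4$ we get $\|D^2\Phi\|\le(\frac{16}9\cdot48+\frac43\cdot24)\Lambda/\beta\le120\Lambda/\beta$.

\emph{Jacobian.} The $j$-th block of $D\Phi(0)[\X,\Y]$ is
\[
\frac1{\sqrt{j+1}}\Big(\bb\Z^j\Y+\frac1\rho\sum_{i+i'=j-1}\bb\Z^i\X\Z^{i'}\A_0\Big).
\]
So $D\Phi(0)=\Sigma\circ\Pi$, where $\Pi(\X,\Y)=(\rho^{-1}\bm K_b^\top\X\bm K_A,\ \bm K_b^\top\Y)$, and the $j$-th block of $\Sigma$ adds $j+1$ blocks and divides by $\sqrt{j+1}$. Different $j$ use disjoint blocks, so $\Sigma\Sigma^\top=\I$. By (i), $\Pi$ is onto with singular values in $[0.81,1.62]$, and therefore so is $D\Phi(0)$. The curvature bound gives $\|D\Phi(\theta)-D\Phi(0)\|\le0.3$, which proves the claim.

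\emph{Tail.} For a unit direction, $\sum_j\rho^{-j}z^jD\M_j[\X,\Y]=\bb\Psi\Y+\rho^{-1}z\,\bb\Psi\X\Psi\A$. On $|z|=q$ this has Frobenius norm at most $10\Lambda^2$, since $\|\bb\|\le1.1$ and $\|\A\|\le1.2$. Cauchy's estimate gives $\|D\M_j\|\le10\Lambda^2(\rho/q)^j$. By Lemma \ref{par}, the sum over $j\ge n$ is at most $\zeta$. \QEDA

\section*{Proof of Lemma \ref{self}}
The case $l_1=0$ is clear, so let $l_1>0$ and drop $y$ from the notation. By (\ref{lip}), $L(f')\le L(0)+l_0\|f'\|+\frac{l_1}2\|f'\|^2$. By convexity, $L(f)\ge L(0)-l_0\|f\|$. The subgradient inequality at $f$ then gives, for every $f'$,
\[
\ip v{f'}-l_0\|f'\|-\tfrac{l_1}2\|f'\|^2\le\ip vf+l_0\|f\| .
\]
The supremum of the left side is $(\|v\|-l_0)_+^2/(2l_1)$. We conclude with $\|v\|^2\le2l_0^2+2(\|v\|-l_0)_+^2$. \QEDA

\end{document}
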